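\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{xmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ReLU}{ReLU}

\title{\bf Layer-for-layer quantization \\ of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Networks with ternary weights and Heaviside activations are universal approximators, but this says little about the cost of replacing a given full-precision network by a quantized one.
The known general conversions either multiply the depth by a constant or make the size exponential in the depth and in the bit length of the weights.
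We show that neither loss is necessary.
First, we prove that on digital inputs every $L$-layer network with standard activations (ReLU, logistic, GELU, sine and many others) is reproduced up to an error $\eps$ by a quantized network with $L+1$ layers.
The size is polynomial in the original size, in the bit length of the weights and in $\log(1/\eps)$, with an exponent that does not depend on $L$.
If the size may be polynomial in $1/\eps$ and in the range of the read-out, then $L$ layers suffice.
This extends the Goldmann--H{\aa}stad--Razborov theorem from threshold gates to analogue neurons.
Then, we consider training at a fixed architecture.
For data that a ternary neuron with $n$ inputs classifies perfectly, $(\frac12+o(1))\log_2 n$ bits per weight allow perfect training in polynomial time, while under a standard lattice assumption $(\frac12-\delta)\log_2 n$ bits do not allow any constant advantage over guessing.
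\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep neural networks (DNNs) are usually designed with real weights and real-valued activations.
Digital hardware favours a much poorer model, the \emph{quantized neural network} (QNN), in which a neuron outputs one bit and a weight is $-1$, $0$ or $1$.
One would like to know how much is lost in passing from the first model to the second.

Leonardi and Spallanzani \cite{LS} examined two sides of this question.
On the side of expressivity, they showed that three-layer QNNs approximate every Lipschitz function on a cube.
Their size bound is exponential in the dimension, and they proposed a finer study of the functions that QNNs approximate well.
On the side of training, they gave a data set on which rounding an optimal real neuron destroys its accuracy.
Other works give approximation rates on smoothness classes when only the weights \cite{Ding,GL} or only the activations \cite{Kong} are quantized.

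Worst-case rates on a function class do not settle whether QNNs can replace DNNs, since the functions of interest are those that already have a small network.
The relevant question concerns one network at a time: \emph{does every DNN have a quantized counterpart of the same depth and of comparable size?}
Depth is the delicate resource here, because it measures latency and is not believed to be exchangeable for a polynomial amount of width.
Consider a network with $N$ neurons, $L$ layers and weights of magnitude at most $2^B$.
The available answers fall into three families.
\begin{itemize}
\item \emph{Staircase approximation} replaces each activation by a sum of steps.
Maass, Schnitger and Sontag \cite{MSS} used it to preserve the depth, at polynomial cost, when $L$ is constant, the weights are polynomially bounded and the tolerance is inverse polynomial.
The number of steps must compensate for the amplification of errors by the later layers, so in general it is exponential in $L$ and in $B$.
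\item \emph{Digital arithmetic} evaluates each layer by a threshold circuit of constant depth \cite{BCH,RT,SR}.
The size is polynomial, but the depth is multiplied by a constant.
This is the route to the simulations in \cite{Maass,VS} and, for transformers, in \cite{Chiang}.
For instance, Vardi and Shamir \cite{VS} reduce the weights of a constant-depth ReLU network to polynomial magnitude at depth $3L+3$.
\item \emph{Weight reduction} applies when the activations are already Heaviside functions.
Siu and Bruck \cite{SB} obtained depth $2L+1$.
Goldmann, H{\aa}stad and Razborov \cite{GHR} discovered that $L+1$ suffices, and Goldmann and Karpinski \cite{GK} extended this to unbounded depth.
\end{itemize}
The complexity of sigmoid networks and the exchange between depth and precision continue to be studied \cite{LRWW,Solt}.

We prove that the bound $L+1$ holds for all the usual activations, at every depth and at exponential accuracy.
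Thus one layer of one-bit neurons can do the work of a whole full-precision layer: the weighted sums, the rounding and the non-linearity.

The proof uses three known tools: Chinese remaindering \cite{BCH,SR}, the decomposition of a linear inequality into linear equations \cite{Hof,HP}, and the testing of equations modulo small primes \cite{GHR,GK,Hof}.
The new point is the way in which numbers travel between layers.
We never compute the value of an activation, or its binary digits.
A layer only records, for each pre-activation, the interval in which it lies and its residues modulo small primes.
We show that this record can be updated by a single layer, and that its length does not grow from one layer to the next.

\bigskip
The remaining sections are arranged in the following way.
\begin{itemize}
\item Section~\ref{sec:notation} fixes the models and the class of admissible activations.
\item Section~\ref{sec:simulation} contains the main result, Theorem~\ref{th:main}.
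Corollary~\ref{cor:real} transfers it to real inputs, and Corollary~\ref{cor:classes} identifies the Boolean functions computed at each depth.
Examples~\ref{xmp:depth} and~\ref{xmp:bits} show in which respects the theorem is tight.
\item Section~\ref{sec:training} turns to training.
Theorem~\ref{th:training} locates the number of bits per weight at which training a single neuron becomes tractable.
\end{itemize}

\section{Notation and definitions}
\label{sec:notation}

We write $H(s)=1$ for $s\ge0$ and $H(s)=0$ for $s<0$.
The symbol $\poly(a,b,\dots)$ denotes a quantity bounded by $(2+a+b+\dots)^C$, where $C$ is an absolute constant.
For integers $z$ and $D\ge1$, the remainder $z\bmod D$ belongs to $\{0,\dots,D-1\}$.

\subsection{Classical and quantized networks}
A \textbf{network with $L\ge2$ layers} maps an input $x^0\in\R^n$ to the real number $\Phi(x^0)=s^L$ through
\[
s^\ell_j=b^\ell_j+\sum_i w^\ell_{ij}x^{\ell-1}_i\quad(1\le\ell\le L),\qquad
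x^\ell_j=\sigma^\ell_j(s^\ell_j)\quad(1\le\ell\le L-1).
\]
There are $L-1$ hidden layers, followed by an affine \textbf{read-out} with a single neuron.
The \textbf{size} is the total number of neurons, inputs included.
A \textbf{read-out bound} is a number $A\ge1$ such that $|w^L_i x^{L-1}_i|\le A$ for every $i$ and every input in the domain.

Following \cite{LS}, a \textbf{QNN} is a network whose hidden neurons have activation $H$ and weights in $\{-1,0,1\}$.
The biases and the read-out may be real.
If the read-out weights of an $L$-layer QNN $\Psi$ are ternary as well, we call $H\circ\Psi$ a \textbf{majority circuit of depth $L$}.

We mostly work on the domain $\{0,1\}^n$.
This includes fixed-point inputs, since their binary expansions can be absorbed into the first affine map.
On this domain we follow the usual convention for majority circuits: \emph{the input layer may contain several copies of each input bit}, and the copies count towards the size.
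Without this convention one extra layer makes the copies.

We will use the following observation repeatedly.
If a Heaviside network has integer weights of magnitude at most $W$, then replacing every neuron by $W$ copies allows us to make these weights ternary without changing the depth.

\subsection{Tame activation functions}
\begin{dfn}
Let $B\ge2$ be an integer.
A function $\sigma:\R\to\R$ is \textbf{$B$-tame} if $|\sigma(0)|\le2^B$, it is $2^B$-Lipschitz, and for every integer $t\ge B$ it is within $2^{-t}$, on $[-2^t,2^t]$, of a piecewise polynomial with at most $t^2$ pieces and degree at most $t^2$.
If $\sigma$ has period $1$, the approximation is required on $[0,1]$ only.

An \textbf{$(N,B)$-network} is a network of size at most $N$, with $B$-tame activations and real weights and biases of magnitude at most $2^B$.
\end{dfn}

\begin{xmp}
The identity, the ReLU and all other continuous piecewise affine functions with finitely many pieces are $B$-tame for a constant $B$.
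The same holds for the logistic function, $\tanh$, softplus, SiLU and GELU.
Indeed, each of these is within $2^{-t}$ of an affine function on either side of an interval of length $O(t)$.
It is also holomorphic, with at most linear growth, on the strip $|\operatorname{Im}s|\le1$, so Taylor polynomials of degree $O(t)$ suffice on unit intervals.
The periodic function $\cos(2\pi s)$ is tame for the same reason.

Similarly, $s^2$ on $[-2^b,2^b]$, $e^s$ on $[-b,b]$ and $\log s$ on $[2^{-b},2^b]$, extended by constants, are $O(b)$-tame; for the logarithm one uses dyadic intervals.
Products, normalisation layers and softmax attention on the corresponding ranges are compositions of these three functions with affine maps.
\end{xmp}

\subsection{Integer networks}
Our intermediate model is an exact fixed-point network.

\begin{dfn}\label{dfn:integer}
An \textbf{integer network of size $S$} has layers $0,\dots,L$ and at most $S$ neurons.
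Every neuron $i$ outside the last layer has a \textbf{state} $z_i\in\{0,\dots,T_i-1\}$, and this range is partitioned into at most $S$ intervals.
In layer $0$ the states are the input bits.
A neuron $j$ in a later layer computes
\begin{equation}\label{eq:integer}
Y_j=\beta_j+\sum_i\pi_{ij}(z_i),\qquad z_j=\lfloor Y_j/D\rfloor\bmod T_j ,
\end{equation}
where $i$ runs over the previous layer, $\beta_j\in\Z$, and $\pi_{ij}$ agrees on each interval $I$ of neuron $i$ with a polynomial $\pi_{ij,I}\in\Z[z]$.
The last layer has one neuron, which outputs its sum $Y_{\rm out}$ and has no state.
We require the positive integers $D,T_j$ and the values $|Y_j|$, on all inputs, to be at most $2^S$.
\end{dfn}

\section{QNNs simulate classical DNNs layer for layer}
\label{sec:simulation}

We need four lemmas.
The first is a routine discretisation.

\begin{lem}\label{lem:discretise}
Let $\Phi$ be an $(N,B)$-network on $\{0,1\}^n$ and let $0<\eps\le1/2$.
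There are an integer $E$ and an integer network with the same layers and size $S=\poly(N,B,\log(1/\eps))$ such that $|Y_{\rm out}/E-\Phi|\le\eps$ on $\{0,1\}^n$.
Its polynomials have degree at most $S$, and each term $\pi_{i,\rm out}(z_i)/E$ is within $\eps$ of $w^L_ix^{L-1}_i$.
\end{lem}

\begin{proof}
Set $G=2^{2B+2}N$.
By induction, $|s^\ell_j|\le G^\ell$ and $|x^\ell_j|\le G^\ell$.
Define
\[
t=\lceil L\log_2(2G)+\log_2(1/\eps)\rceil,\qquad D=2^{4t^3},\qquad E=2^tD .
\]
A hidden state $z$ will stand for the number $\hat s(z)=2^{-t}z-2^t$.
We take $T_i=2^t$ if $\sigma_i$ has period $1$, and $T_i=2^{2t+1}$ otherwise.

Consider the piecewise polynomial that approximates $\sigma_i$ within $2^{-t}$.
Write it in the variable $z$, multiply it by $Ew_{ij}$, and round its coefficients to integers.
The rounding changes its values on $[0,T_i)$ by at most $(t^2+1)T_i^{t^2}\le D$.
We obtain functions $\pi_{ij}$ with
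\[
\big|\pi_{ij}(z)/E-w_{ij}\sigma_i(\hat s(z))\big|\le2^{B+1-t},\qquad 0\le z<T_i .
\]
For an input neuron $i$ we take $\pi_{ij}(z)=\lfloor Ew_{ij}\rfloor z$.
Finally, let $\beta_j=\lfloor E(b_j+2^t)\rfloor$ for hidden neurons and $\beta_{\rm out}=\lfloor Eb^L\rfloor$.

Put $\tilde s_j=2^{-t}\lfloor Y_j/D\rfloor-2^t$ for hidden neurons and $\tilde s_{\rm out}=Y_{\rm out}/E$.
If $|\tilde s_j|<2^t$, then $\sigma_j(\hat s(z_j))=\sigma_j(\tilde s_j)$, because the reduction modulo $T_j$ either does nothing or shifts the argument by a period.
As long as this condition holds, the largest error $e_\ell$ between $\tilde s_j$ and $s_j$ in layer $\ell$ satisfies
\[
e_\ell\le N\big(2^{2B}e_{\ell-1}+2^{B+1-t}\big)+2^{1-t}\le G(e_{\ell-1}+2^{-t}),\qquad e_0=0 .
\]
Hence $e_\ell\le(2G)^\ell2^{-t}\le\eps$.
In turn $|\tilde s_j|\le G^L+1<2^t$, which closes the induction.
The same estimate bounds the error of each term of the read-out.
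Since $L\le N$, we can take $S=N+5t^3$.
\end{proof}

A \textbf{form} is an affine function on $\{0,1\}^m$ with integer coefficients, and a \textbf{cell} is the zero set of a form.
Let $K\ge m+1$.
We say that $z:\{0,1\}^m\to\Z$ has \textbf{complexity at most $K$} if the cube is partitioned into at most $K$ cells, $z$ agrees with a form on each of them, and all the coefficients involved have magnitude at most $2^K$.

The next lemma says that comparison and integer division preserve polynomial complexity.
The decomposition of a half-space in its proof is that of \cite{Hof,HP}.

\begin{lem}\label{lem:cells}
Let $z,z'$ have complexity at most $K$, and let $a,a'$ and $D\ge1$ be integers of magnitude at most $2^K$.
\begin{enumerate}[label=(\roman*)]
\item The set $\{a\le z\le a',\ z'=0\}$ is a disjoint union of $\poly(K)$ cells whose coefficients have $\poly(K)$ bits.
\item The functions $z+a$, $\lfloor z/D\rfloor$ and $z\bmod D$ have complexity $\poly(K)$.
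\end{enumerate}
\end{lem}

\begin{proof}
Call a set \emph{simple} if it is a disjoint union as in (i).
The intersection of two cells is a cell, since $\{f=0\}\cap\{f'=0\}=\{f+\Gamma f'=0\}$ for $\Gamma=1+\max|f|$.
Therefore an intersection of a bounded number of simple sets is simple.

We claim that $\{f\ge0\}$ is simple whenever the coefficients of the form $f$ have $O(K)$ bits.
Let $f_j$ be obtained by dividing every coefficient of $f$ by $2^j$ and rounding towards zero, and set $\mu=m+1$.
Then $f_0=f$, the form $f_j$ is zero for some $j=O(K)$, and on the cube
\[
|f_j-2f_{j+1}|\le\mu,\qquad |f-2^jf_j|\le2^j\mu .
\]
By the first inequality, $|f_j|\le\mu$ implies $|f_{j+1}|\le\mu$.
Classifying the points by the first index at which $|f_j|\le\mu$, we partition the cube into the $O(K\mu^2)$ cells
\[
\{f_0=v\}\quad\text{and}\quad\{f_j=v,\ f_{j-1}=v'\},\qquad j\ge1,\quad |v|\le\mu<|v'|\le3\mu .
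\]
On a cell of the first kind $f$ is constant.
On a cell of the second kind $f$ has the sign of $v'$, by the second inequality.
This proves the claim.
Statement (i) follows by applying it on each intersection of a cell of $z$ with a cell of $z'$.

For (ii), the case of $z+a$ is clear.
Consider a cell on which $z=f$.
Dividing each coefficient by $D$, write $f=Df'+f''$, where the coefficients of $f''$ lie in $\{0,\dots,D-1\}$.
The simple sets $\{\kappa D\le f''\le(\kappa+1)D-1\}$, for $\kappa=0,\dots,m$, partition the cube.
On the part of our cell that lies in the $\kappa$-th set we have $\lfloor z/D\rfloor=f'+\kappa$ and $z\bmod D=f''-\kappa D$, and both are forms.
\end{proof}

We now come to the representation that passes between layers.
Fix an integer network of size $S$.
Let $\mathcal P$ consist of the first $S+2$ primes and let $M$ be their product.
These primes are bounded by $\poly(S)$, and $|Y_j|\le M/4$ for every neuron.
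The \textbf{code} $\xi^\ell$ of a layer $\ell<L$ is the Boolean vector with entries
\begin{equation}\label{eq:code}
\xi_{i,I,p,r}=\mathbf 1\big[z_i\in I\ \text{ and }\ z_i\bmod p=r\big],
\end{equation}
where $i$ is a neuron of the layer, $I$ is one of its intervals, $p\in\mathcal P$ and $0\le r<p$.
The code $\xi^L$ is the single bit $H(Y_{\rm out})$.
After padding with zeros, all the codes have the same length $m=\poly(S)$.

\begin{lem}\label{lem:code}
Let $1\le\ell\le L$.
\begin{enumerate}[label=(\roman*)]
\item For every neuron $j$ of layer $\ell$ there is a form $F_j$, with coefficients in $\{0,\dots,M-1\}$, such that $Y_j\equiv F_j(\xi^{\ell-1})\pmod M$ on all inputs.
\item Every entry of $\xi^\ell$ is a sum of at most $K$ terms $\mathbf 1[f(\xi^{\ell-1})=0]$, where the forms $f$ have coefficients of magnitude at most $2^K$.
Here $K=\poly(S)$ does not depend on $\ell$, and $K\ge m+1$.
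\end{enumerate}
\end{lem}

\begin{proof}
Let $c_p$ be an integer congruent to $1$ modulo $p$ and to $0$ modulo the other primes of $\mathcal P$.
Define
\[
F_j(\xi)=(\beta_j\bmod M)+\sum_{i,I,p,r}\big(c_p\,\pi_{ij,I}(r)\bmod M\big)\,\xi_{i,I,p,r}.
\]
Fix $p\in\mathcal P$ and reduce $F_j(\xi^{\ell-1})$ modulo $p$.
The terms belonging to the other primes vanish.
For each $i$ only one term remains, the one with $z_i\in I$ and $r=z_i\bmod p$.
It is congruent to $\pi_{ij}(z_i)$, because $\pi_{ij,I}$ has integer coefficients.
Thus $F_j(\xi^{\ell-1})\equiv Y_j$ modulo every $p\in\mathcal P$, which gives (i).

As $M$ is even and $|Y_j|\le M/4$, we deduce
\[
Y_j=\big((F_j(\xi^{\ell-1})+M/2)\bmod M\big)-M/2 .
\]
By this identity and \eqref{eq:integer}, the numbers $Y_j$, $z_j$ and $(z_j\bmod p)-r$ arise from the single form $F_j$ through a bounded number of the operations in Lemma~\ref{lem:cells}(ii).
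They are therefore the values at $\xi^{\ell-1}$ of functions of complexity $\poly(S)$.
Lemma~\ref{lem:cells}(i) now applies to the conditions in \eqref{eq:code}, and to the condition $0\le Y_{\rm out}\le M$.
\end{proof}

The equations just obtained have very large coefficients.
We remove them as in \cite{GHR,GK,Hof}, by running the whole computation modulo many small primes and averaging at the end.

\begin{lem}\label{lem:small}
Let $1\le\ell\le L$ and $0<\eta<1$.
There are an integer $Q$ and a Heaviside network with $\ell$ hidden layers and integer weights which produces a vector $\bar\xi$ with
\[
\|\bar\xi-\xi^\ell\|_\infty\le\eta\qquad\text{on all inputs.}
\]
The entries of $Q\bar\xi$ are signed sums of disjoint sets of neurons of the $\ell$-th layer.
The size, the weights and $Q$ are bounded by $\poly(S,1/\eta)$.
\end{lem}

\begin{proof}
Let $q$ be a prime.
Given a form $f$, let $f^{(q)}$ be the form whose coefficients are those of $f$ reduced modulo $q$.
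For an integer vector $\xi$, set
\begin{equation}\label{eq:test}
\tau_{f,q}(\xi)=\sum_{v=0}^m\Big(H\big(f^{(q)}(\xi)-vq\big)-H\big(f^{(q)}(\xi)-vq-1\big)\Big).
\end{equation}
This number is always $0$ or $1$.
When $\xi$ is Boolean we have $0\le f^{(q)}(\xi)<(m+1)q$, so $\tau_{f,q}(\xi)=1$ exactly when $q$ divides $f(\xi)$.

Set $\xi^{0,q}=\xi^0$.
Each entry of this vector is $0$, $1$, $x_i$ or $1-x_i$ for an input bit $x_i$.
Define $\xi^{k,q}$ from $\xi^{k-1,q}$ by the sums of Lemma~\ref{lem:code}(ii), with every term $\mathbf 1[f=0]$ replaced by $\tau_{f,q}$.
All the entries of $\xi^{k,q}$ lie in $[0,K]$.
We create one neuron in layer $k$ for each occurrence of $H$.
Since $\xi^{k-1,q}$ is an affine function of layer $k-1$, these neurons read that layer directly, with integer weights of magnitude at most $mq$.

Fix an input.
The exact computation of $\xi^1,\dots,\xi^\ell$ evaluates at most $SmK$ forms.
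Each value has magnitude at most $2^{2K}$, so each non-zero value has at most $2K$ prime divisors.
If $q$ divides none of the non-zero values, then $\xi^{k,q}=\xi^k$ for all $k$, by induction.
Hence $\xi^{\ell,q}\ne\xi^\ell$ for at most $2SmK^2$ primes.

Put the networks for the first $Q=\lceil2SmK^3/\eta\rceil$ primes side by side, and let $\bar\xi=Q^{-1}\sum_q\xi^{\ell,q}$.
The error in each entry is at most $2SmK^3/Q\le\eta$.
\end{proof}

\begin{thm}[Layer-for-layer quantization]\label{th:main}
Let $\Phi$ be an $(N,B)$-network with $L$ layers on $\{0,1\}^n$, and let $0<\eps\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item There is a QNN $\Psi$ with $L+1$ layers and size $\poly(N,B,\log(1/\eps))$ such that $\max|\Psi-\Phi|\le\eps$.
\item If $A$ is a read-out bound for $\Phi$, there is a QNN $\Psi$ with $L$ layers and size $\poly(N,B,A/\eps)$ such that $\max|\Psi-\Phi|\le\eps$.
Its read-out weights have magnitude at most $A+1$.
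\item If $\min|\Phi|\ge\eps$, then $H\circ\Phi$ is computed exactly by a majority circuit of depth $L+1$ and size $\poly(N,B,\log(1/\eps))$.
\end{enumerate}
The polynomials depend neither on $L$ nor on the activations.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:discretise} with accuracy $\eps/4$.
The three statements differ only in how the output is recovered from the codes.
In each case it suffices to obtain polynomially bounded integer weights, since copying neurons then makes them ternary.

\medskip
\textit{Step 1: proof of (i).}
Let $\xi=\xi^{L-1}$, and take $\bar\xi$ from Lemma~\ref{lem:small} with $\ell=L-1$ and $\eta=1/(16m)$.
By Lemma~\ref{lem:code}(i),
\begin{equation}\label{eq:readout}
Y_{\rm out}=F_{\rm out}(\xi)-kM
\end{equation}
for an integer $k$ that depends on the input.
Write $F_{\rm out}(\xi)/M=\lambda_0+\sum_a\lambda_a\xi_a$, with all coefficients in $[0,1)$.
Since $|Y_{\rm out}|\le M/4$, this number is within $1/4$ of $k$, and $0\le k\le m+1$.

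Round each $\lambda_a$ down to a multiple $\tilde\lambda_a$ of $\eta$, and let $u=\lambda_0+\sum_a\tilde\lambda_a\bar\xi_a$.
Then $|u-k|\le1/4+2m\eta=3/8$.
Consequently
\[
\xi_a=H\big(\bar\xi_a-\tfrac12\big),\qquad k=\sum_{v=1}^{m+1}H\big(u-v+\tfrac12\big).
\]
These neurons form the $L$-th hidden layer.
Multiplying their arguments by $16mQ$ makes their weights polynomially bounded integers.
By \eqref{eq:readout}, $\Psi=Y_{\rm out}/E$ is an affine function of this layer.

\medskip
\textit{Step 2: proof of (ii).}
For a neuron $i$ of layer $L-1$, let $g_i$ be the function $\pi_{i,\rm out}/E$ clipped to $[-A-1,A+1]$.
By Lemma~\ref{lem:discretise}, the clipping is inactive at every state reached from an input.
The function $g_i$ has at most $S^2$ monotone pieces.
We can therefore refine the partition of neuron $i$ into $\poly(S,A/\eps)$ intervals $I$, on each of which $g_i$ stays within $\eps/(4N)$ of one of its values $g_{i,I}$.
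We increase $S$ accordingly and use the codes of the refined network.

The indicator of $z_i\in I$ equals $\xi_{i,I,2,0}+\xi_{i,I,2,1}$.
Take $\bar\xi$ from Lemma~\ref{lem:small} with $\ell=L-1$ and $\eta=\eps/(2m(A+1))$, and set
\[
\Psi=\frac{\beta_{\rm out}}E+\sum_{i,I}g_{i,I}\big(\bar\xi_{i,I,2,0}+\bar\xi_{i,I,2,1}\big).
\]
This is an affine function of the hidden layer $L-1$, with weights of magnitude at most $A+1$.
The error is at most $\eps/4+\eps/4+m(A+1)\eta=\eps$.

\medskip
\textit{Step 3: proof of (iii).}
The assumption gives $H\circ\Phi=H(Y_{\rm out})$, which is the bit $\xi^L$.
Apply Lemma~\ref{lem:small} with $\ell=L$ and $\eta=1/4$, and add the output neuron $H(Q\bar\xi-Q/2)$.
\end{proof}

\begin{rmk}
Step 1 reproduces an integer network exactly, and it uses no continuity of the functions $\pi_{ij}$.
Fixed-point networks with rounding, clipping or multi-bit stair functions are thus simulated bit for bit with one extra layer.
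Given the integer network, the QNN can be written down in polynomial time.
\end{rmk}

We now return to the setting of \cite{LS}, with real inputs and no input copies.
The exponential dependence on the dimension disappears for every Lipschitz function that has a small classical network.

\begin{cor}\label{cor:real}
Let $g:[0,1]^n\to\R$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\eps\le1/2$.
Suppose that an $(N,B)$-network $\Phi$ with $L$ layers and read-out bound $A$ satisfies $\sup|\Phi-g|\le\eps$.
Then $g$ is uniformly approximated within $3\eps$ by a QNN with $L+2$ layers and size $\poly(N,B,\Lambda/\eps)$, and by a QNN with $L+1$ layers and size $\poly(N,B,\Lambda/\eps,A/\eps)$.
\end{cor}

\begin{proof}
Let $R=\lceil\Lambda\sqrt n/\eps\rceil$.
The first layer computes the bits $H(x_i-v/R)$ for $1\le v\le R$, in as many copies as the next layer needs.
Let $\hat x_i$ be the average of these $R$ bits.
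Then $|\hat x_i-x_i|\le1/R$, so $|\Phi(\hat x)-g(x)|\le2\eps$.
As a function of the bits, $\Phi(\hat x)$ is an $(N+nR,B)$-network with $L$ layers and read-out bound $A$.
Apply parts (i) and (ii) of Theorem~\ref{th:main}.
\end{proof}

No Lipschitz bound on $\Phi$ itself enters this estimate.
The polynomial dependence on $1/\eps$ is unavoidable for real inputs, because a Heaviside network with $k$ neurons in its first layer takes only $O(k)$ values on a segment \cite{Kong}.

The next corollary extends the equivalence of \cite{MSS} to exponentially large weights and to growing depth.

\begin{cor}\label{cor:classes}
Let $\sigma$ be one of ReLU, softplus, SiLU, GELU, the logistic function and $\tanh$, and let $L=L(n)\ge2$.
For a sequence of functions $g_n:\{0,1\}^n\to\{0,1\}$ the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $g_n=H\circ\Phi_n$, where $\Phi_n$ is an $(N,B)$-network with $L$ layers, activation $\sigma$ and read-out bound $A$, and $N$, $B$, $A$ and $1/\min|\Phi_n|$ are polynomially bounded in $n$;
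\item $g_n$ has majority circuits of depth $L$ and polynomial size.
\end{enumerate}
\end{cor}

\begin{proof}
Assume (a), and apply Theorem~\ref{th:main}(ii) with $\eps=\frac13\min\{1,\min|\Phi_n|\}$.
If the resulting QNN has size $N'$, rounding its read-out weights to multiples of $\eps/N'$ does not change its sign.
After rescaling, these weights are polynomially bounded integers, and (b) follows.

Assume (b).
We may take all pre-activations $u$ to be polynomially bounded integers, so that $H(u)=\ReLU(u+1)-\ReLU(u)$.
For the first four activations, $\sigma(\Gamma u)/\Gamma$ is uniformly within $O(1/\Gamma)$ of $\ReLU(u)$.
For the last two, an affine function of $\sigma(\Gamma(u'+1/2))$ is within $O(1/\Gamma)$ of $H(u)$ whenever $|u'-u|\le1/4$.
Each layer amplifies errors by at most a polynomial factor, and $L$ is at most the size.
Hence some $\Gamma$ with polynomially many bits keeps all errors below $1/4$.
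Adding $1/2$ to the last pre-activation gives (a).
\end{proof}

The following two examples concern the tightness of Theorem~\ref{th:main}.

\begin{xmp}\label{xmp:depth}
The extra layer in (i) and the polynomial dependence on $1/\eps$ in (ii) cannot both be avoided.
For $x,y\in\{0,1\}^k$, let
\[
\Phi(x,y)=\max\Big\{0,\,1-\Big|\sum_i2^i(x_i-y_i)\Big|\Big\}.
\]
This network has $L=2$, $A=1$ and $N,B=O(k)$, and its table of values is the $2^k\times2^k$ identity matrix.

Let $\Psi$ be a two-layer QNN of size $N'$ with $\max|\Psi-\Phi|\le\eps\le1/2$.
A hidden neuron depends on $x$ only through an integer in $[-N',N']$, so the table of $\Psi$ has rank at most $1+N'(2N'+1)\le4N'^2$.
Its trace is at least $2^{k-1}$, and its squared Frobenius norm is at most $3\cdot2^k+4^k\eps^2$.
The rank of a matrix is at least its squared trace divided by its squared Frobenius norm.
Therefore
\[
N'\ge\tfrac18\min\{2^{k/2},1/\eps\}.
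\]

The extra layer in (iii) is also needed for $L=2$.
Indeed, some depth-two threshold circuits of polynomial size, whose integer weights have polynomially many bits, require depth-two majority circuits of superpolynomial size \cite{GHR}.
\end{xmp}

\begin{xmp}\label{xmp:bits}
The size must grow polynomially with $B$.
Read the input as an integer $j\in[0,2^n)$, let $g$ be any Boolean function of it, and set $w=\frac12\sum_jg(j)8^{-j}$.
Modulo $1$, the number $8^jw$ is within $1/14$ of $g(j)/2$.
Thus $\Phi=-\cos(2\pi w\,8^j)$ satisfies $|\Phi|\ge1/2$ and $H\circ\Phi=g$.
This is a three-layer network with $N=n+3$ and $B=O(2^n)$.
Majority circuits of size $N'$ compute only $2^{O(N'^2)}$ functions, so some $g$ requires $N'=\Omega(\sqrt B)$ at any depth.
\end{xmp}

\section{Solving the training problem with few bits}
\label{sec:training}

Theorem~\ref{th:main} allows one to train in full precision and convert afterwards, provided the architecture may grow.
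If it may not, the example in \cite{LS} shows that nearest-point rounding can fail.
We show that, under a standard assumption, every efficient method fails in the worst case, even with many more bits than an optimal solution needs.

A neuron with parameters $(w,b)\in\Z^n\times\R$ predicts $+1$ at $x$ if $\langle w,x\rangle+b\ge0$, and $-1$ otherwise.
Call a data set \textbf{ternary-separable} if it consists of at most $n^2$ examples in $\{-1,0,1\}^n\times\{\pm1\}$ and some neuron with ternary weights classifies all of them correctly.
Finding a consistent neuron with weights in $\{0,1\}$ is a classical NP-hard problem \cite{PV}, and lattice assumptions have been used to prove hardness for the symmetric binary perceptron \cite{VV}.
Our concern is the precision at which the hardness stops.

We use the following theorem \cite{Ajtai,MR,GPV}.
Let $m$, $\beta$ and a prime $q\ge\beta d$ be polynomially bounded in $d$.
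Suppose that a randomised polynomial-time algorithm, given a uniformly random matrix $U\in\Z_q^{d\times m}$, finds with constant probability a vector
\begin{equation}\label{eq:sis}
v\in\Z^m\setminus\{0\},\qquad Uv\equiv0\pmod q,\qquad\|v\|_2\le\beta .
\end{equation}
Then the shortest independent vectors problem (SIVP) can be approximated within a factor polynomial in $d$, on every $d$-dimensional lattice, in randomised polynomial time.
That no such approximation is possible is a basic assumption of lattice cryptography.

\begin{thm}[Precision threshold for efficient training]\label{th:training}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A randomised polynomial-time algorithm finds, for every ternary-separable data set and with probability at least $2/3$, a neuron with no errors and $\|w\|_\infty=O(\sqrt{n\log n})$.
\item Let $0<\delta<1/2$.
Suppose that a randomised polynomial-time algorithm finds, for every ternary-separable data set and with probability at least $2/3$, a neuron with accuracy at least $1/2+\delta$ and $\|w\|_\infty\le n^{1/2-\delta}$.
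Then SIVP can be approximated within a polynomial factor in randomised polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is standard randomised rounding.
Replacing the bias $b$ of a ternary solution by $\lfloor b\rfloor+1/2$ gives margin $1/2$.
Linear programming therefore finds $u\in[-1,1]^n$ and $b'$ with $y(\langle u,x\rangle+b')\ge1/2$ on all examples.
Let $R=\lceil\sqrt{2n\log(8n^2)}\rceil$, and round the entries of $Ru$ to neighbouring integers, independently and without bias, to obtain $w$.
By Hoeffding's inequality, $|\langle w-Ru,x\rangle|\ge R/2$ has probability at most $2e^{-R^2/(2n)}\le1/(4n^2)$ for each example.
So $(w,Rb')$ makes no errors with probability at least $3/4$.

For (ii) we solve \eqref{eq:sis}, for large $d$.
Let $J=d^{\lceil13/\delta\rceil}$, let $q\in[J,2J]$ be prime, and set $h=\lceil\log_2q\rceil$ and $m=dh+1$.
Since $2^m>q^d$, two Boolean vectors have the same image under $U$.
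Their difference is a non-zero ternary solution $v^*$ of $Uv\equiv0$.
Changing its sign if necessary, we have $v^*_{j_0}=1$ for some $j_0$.
We may assume that $j_0$ is known, because we can try all $m$ values and verify the results.

\medskip
\textit{Step 1: equations with small coefficients.}
Represent the entries of $U$ in $\{0,\dots,q-1\}$, and write the $i$-th congruence as $\sum_jU_{ij}v_j-q\sum_{j=1}^mk_{ij}=0$.
Splitting the coefficients into signed binary digits, this reads $\sum_{l=0}^{h-1}2^la_l=0$, where each $a_l$ is a linear expression in $2m$ unknowns with ternary coefficients.
This holds exactly when there are integer carries with
\[
a_l+\kappa_l=2\kappa_{l+1}\quad(0\le l<h),\qquad\kappa_0=\kappa_h=0 .
\]
For ternary unknowns $|\kappa_l|\le2m$, so we write each remaining carry as a sum of $2m$ new unknowns.
We obtain a system $Cu=0$ with $dh$ equations, $n_0=O(d^2h^2)$ unknowns and integer coefficients in $[-2,2]$.
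The first $m$ entries of any integer solution satisfy $Uv\equiv0$, and $v^*$ extends to a ternary solution $u^*$.

\medskip
\textit{Step 2: the data.}
Let $g=2dh+2$.
Give each unknown a block of $Jg+1$ coordinates, so that $n=n_0(Jg+1)$.
To draw an example, order every block uniformly at random and cut it into $J$ groups of $g$ coordinates and one spare coordinate.
The $r$-th groups of all the blocks form \emph{round} $r$.
In each round we place the following ternary vectors, called \emph{checks}, at fixed disjoint positions:
\begin{itemize}
\item for each block, a vector with one entry $1$ and one entry $-1$ in that block;
\item for each row $i$ of $C$, a vector having, in every block $j$, exactly $|C_{ij}|$ non-zero entries, all with the sign of $C_{ij}$.
\end{itemize}
Let $e_*$ be the unit vector of the spare coordinate of block $j_0$, and let $\zeta$ be the sum of all the checks with independent uniform signs.
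The example has a uniform label $y$ and input $x=ye_*+\zeta$.

The ternary weight vector that equals $u^*_j$ throughout block $j$ is orthogonal to every check.
Its inner product with $x$ is therefore $y$, and $n^2$ independent examples form a ternary-separable data set.
Run the assumed algorithm on it.
Half-spaces have VC dimension $n+1$, so uniform convergence applies.
With probability at least $1/2$ we obtain a neuron $(w,b)$ with $\|w\|_\infty\le R:=n^{1/2-\delta}$ whose accuracy on a fresh example is at least $1/2+\delta/2$.

\medskip
\textit{Step 3: few rounds fail.}
Say that a round of the fresh example \emph{fails} if $w$ is not orthogonal to one of its checks.
Let $p$ be the probability of this event, and set $p_0=1/(2n_0g)$.
For large $d$ we have $1/p_0\le d^4$, $n\le d^4J$ and $R\le d^2J^{1/2-\delta}$.
We claim that $p<p_0$.

Suppose that $p\ge p_0$, and let $Z$ count the failing rounds.
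Two independently drawn rounds share a coordinate with probability at most $n_0g^2/(Jg+1)\le n_0g/J$.
Conditioned on being disjoint, they are distributed as two rounds of one example.
Hence the variance of $Z$ is at most $J(1+n_0g)\le J/p_0$.
By Chebyshev's inequality, $Z\ge Jp_0/2$ except with probability $4/(Jp_0^3)=o(1)$.

Given the orderings, $\langle w,\zeta\rangle$ is a sum of at least $Z$ non-zero integers with independent signs.
By the Littlewood--Offord inequality of Erd\H{o}s \cite{Erdos}, it takes any given value with probability at most $Z^{-1/2}$.
Thus
\[
\Pr\big(|\langle w,\zeta\rangle+b|\le R\big)\le o(1)+(2R+1)\sqrt{2/(Jp_0)}=o(1)+O(d^4J^{-\delta})=o(1).
\]
Outside this event the prediction does not depend on $y$.
The accuracy would then be $1/2+o(1)$, a contradiction.

\medskip
\textit{Step 4: decoding.}
Let $u_j$ be the most frequent value of $w$ in block $j$.
Two distinct random coordinates of the block carry equal weights with probability greater than $1-p_0$, so $u_j$ has frequency greater than $1-p_0$.
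With probability at least $1-n_0gp_0-p>0$, a round does not fail and all its coordinates carry the most frequent values of their blocks.
It follows that $Cu=0$.

Moreover $u_{j_0}\ne0$.
Otherwise $\langle w,e_*\rangle=0$ with probability at least $1-p_0$, and the accuracy would be at most $1/2+p_0$.
The first $m$ entries of $u$ therefore solve \eqref{eq:sis} with $\beta=R\sqrt m$.
Since $\beta d\le d^4\sqrt J\le q$, the quoted theorem applies.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have compared quantized and classical networks one network at a time.
The results are the following.
\begin{enumerate}
\item Theorem~\ref{th:main} shows that, up to a polynomial increase in size, real weights and analogue activations together are worth at most one layer on digital inputs, however deep the network is.
At inverse polynomial accuracy and with a polynomially bounded read-out they are worth none.
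Real inputs cost one further layer (Corollary~\ref{cor:real}).
We have not optimised the exponent of the polynomial, and the construction is not meant as a practical compression method.
\item Examples~\ref{xmp:depth} and~\ref{xmp:bits} show that the extra layer and the dependence on the magnitude of the weights cannot be removed from the general statement.
The lower bounds on depth concern $L=2$ only.
We leave open whether the dependence on $B$ can be removed for ReLU networks of unbounded depth.
\item Theorem~\ref{th:training} exhibits, under a lattice assumption, an accuracy gap of purely computational origin.
For a single neuron on worst-case data, efficient training passes from chance level to perfect accuracy at $\frac12\log_2n$ bits per weight, although ternary weights suffice to represent a solution.
\end{enumerate}

\end{document}
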